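\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\epsilon}{\varepsilon}

\title{\Large\bf Quantum Sparsification of Generalized Linear Models\\ with Optimal Dependence on the Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

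\begin{abstract}
A sparsifier replaces a sum of $m$ losses $f_i(\langle a_i,x\rangle)$ in $n$ variables by a short reweighted sub-sum. Liu and Ji gave a quantum algorithm that finds a sparsifier with $\tO(Kn/\epsilon^2)$ terms from $\tO(K\sqrt{mn}/\epsilon)$ row queries, where $K$ is the number of dyadic scales on which it must be accurate. For the same losses we reduce the number of row queries to $\tO(\sqrt{Kmn}/\epsilon)$. We prove that the size, the row queries and the loss queries of our algorithm are all worst-case optimal up to polylogarithmic factors.

The algorithm also adapts to its input. For a parameter $\nu=O(Kn)$ that it need not know, it returns $\tO(\nu/\epsilon^2)$ terms after $\tO(\sqrt{m\nu}/\epsilon)$ row queries, in time $\tO(r\sqrt{Km\nu}/\epsilon+Kn^\omega)$, where $r$ is the row sparsity. Finally, it handles losses of any polynomial growth. For $\ell_p$ regression with $p>2$ it builds a sparsifier in time $\tO(r\sqrt m\,n^{p/4}/\epsilon+n^\omega)$, a polynomial improvement on the previous quantum bound.
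\end{abstract}

\section{Introduction}

Regression problems with far more samples than variables are often solved by shrinking the data first. For least squares one samples rows by their leverage scores. Jambulapati, Lee, Liu and Sidford~\cite{JLLS} extended this method to a large class of non-homogeneous losses, which may differ from row to row.

A quantum computer can shrink the data without reading all of it. Apers and de Wolf~\cite{AdW} showed this for graphs, and Apers and Gribling~\cite{AG} for tall matrices. Algorithms for linear and ridge regression~\cite{SYZ} and for $\ell_p$ regression~\cite{SWZ} followed. Liu and Ji~\cite{LJ} then obtained a quantum speedup for the whole class of~\cite{JLLS}. A non-homogeneous loss can make different rows important at different scales. The algorithms of~\cite{JLLS,LJ} therefore visit the scales one after another, and all their costs are multiplied by the number of scales. We ask:
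\begin{center}
\textit{How much must a quantum sparsification algorithm pay for the number of scales?}
\end{center}

We study this question for the total loss of a generalized linear model (GLM),
\[
F(x)=\sum_{i=1}^m f_i(\langle a_i,x\rangle),\qquad x\in\RR^n .
\]
Here $a_1,\dots,a_m$ are the rows of $A\in\RR^{m\times n}$, each with at most $r$ nonzero entries, and $\cF=\{f_1,\dots,f_m\}$ is a family of functions $\RR\to\RR_+$. A response vector is handled as an extra column of $A$.

\begin{definition}[GLM Sparsifier]
Let $0<\epsilon<1$ and $0<s_{\min}<s_{\max}$. A vector $w\in\RR^m_+$ is an \emph{$\epsilon$-sparsifier} of $F$ over $[s_{\min},s_{\max}]$ if $F_w(x):=\sum_iw_if_i(\langle a_i,x\rangle)$ satisfies
\[
|F_w(x)-F(x)|\le\epsilon F(x)\qquad\text{whenever } s_{\min}\le F(x)\le s_{\max}.
\]
Its \emph{size} is the number of its nonzero entries. We write $K:=\lceil\log_2(m\,s_{\max}/s_{\min})\rceil$ for the number of scales.
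\end{definition}

\subsection{Our results}

\begin{definition}[Proper Losses]\label{def:proper}
Let $p\ge2$, $L\ge1$, $\theta>0$ and $0<c\le1$. A loss $f$ is \emph{$(L,\theta,c)$-proper of order $p$} if $h=f^{1/p}$ satisfies, for all $t,t'\in\RR$ and $\lambda\ge1$,
\[
|h(t)-h(t')|\le L\,h(t-t')\qquad\text{and}\qquad h(\lambda t)\ge c\lambda^\theta h(t).
\]
\end{definition}

Order $2$ is the class of~\cite{JLLS,LJ}. Higher orders admit losses such as $|t|^p$. We treat $p,L,\theta,c$ as constants. The main theorem of~\cite{LJ} finds, for order $2$, a sparsifier of size $\tO(Kn/\epsilon^2)$ in time $\tO(K(r\sqrt{mn}/\epsilon+n^\omega+nr^2))$.

Our bounds depend on the \emph{multiscale rank} $\nu$ of the instance, defined in Section~\ref{sec:scores}. It is essentially the largest size of a set of rows in which every row has leverage score above $1/2$ at some scale. It always satisfies $n\le\nu\le6Kn$.

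\begin{theorem}[Informal, see Theorems~\ref{thm:main} and~\ref{thm:lower}]
For proper losses of order $p$, let $S=\nu^{p/2}/\epsilon^2$. A quantum algorithm that is not given $\nu$ finds an $\epsilon$-sparsifier of size $\tO(S)$ using $\tO(\sqrt{mS})$ row queries, $\tO(\sqrt{KmS})$ loss queries and time $\tO(r\sqrt{KmS}+Kn^\omega)$.

For $p=2$, the size and both query bounds are optimal up to polylogarithmic factors. This holds in the worst case as a function of $m,n,K,\epsilon$, and at small constant $\epsilon$ it holds for every value of $\nu$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Costs for order $2$, without polylogarithmic factors and additive terms independent of $m$. In the column ``$O(1)$ shapes'' the algorithm is told nothing about the shapes.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
&&\multicolumn{3}{c}{This work}\\
\cmidrule{3-5}
& Liu and Ji~\cite{LJ} & Worst case & Worst-case lower bound & $O(1)$ shapes\\
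\midrule
Size & $Kn/\epsilon^2$ & $Kn/\epsilon^2$ & $Kn/\epsilon^2$ & $n/\epsilon^2$\\
Row queries & $K\sqrt{mn}/\epsilon$ & $\sqrt{Kmn}/\epsilon$ & $\sqrt{Kmn}/\epsilon$ & $\sqrt{mn}/\epsilon$\\
Loss queries & $K\sqrt{mn}/\epsilon$ & $K\sqrt{mn}/\epsilon$ & $K\sqrt{mn}/\epsilon$ & $\sqrt{Kmn}/\epsilon$\\
Time & $rK\sqrt{mn}/\epsilon$ & $rK\sqrt{mn}/\epsilon$ & $K\sqrt{mn}/\epsilon$ & $r\sqrt{Kmn}/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

This strengthens the theorem of Liu and Ji in three ways; see Table~\ref{tab}.

First, the bound on queries to the data drops by a factor $\sqrt K$ on every instance.

Second, the size drops by a factor $Kn/\nu$, and the leading term of the time by $\sqrt{Kn/\nu}$. We show that $\nu=O(nD)$ whenever the losses are built from $D$ basic shapes (Definition~\ref{def:shapes}). Examples with $D=O(1)$ are all the regression tasks of~\cite{LJ}, and the losses $f_i(t)=u_i|t|+v_it^2$ with arbitrary $u_i,v_i\ge0$. If such a decomposition is also given to the algorithm, all costs depend only polylogarithmically on $K$ (Corollary~\ref{cor:shapes}).

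Third, the losses may grow faster than quadratically. For $\ell_p$ with $p>2$, Song, Woodruff and Zhang~\cite{SWZ} construct a sparsifier of size $\tO(n^{p/2}/\epsilon^2)$ in quantum time $\tO(\sqrt m\,n^{p/4+1}(\epsilon^{-3}+\sqrt n))$. We reach the same size in time $\tO(r\sqrt m\,n^{p/4}/\epsilon+n^\omega)$.

We do not reduce the leading term of the worst-case time. Our lower bound shows that this is impossible for polylogarithmic $r$. For larger $r$, a gap of a factor $r$ remains. The lower bound on the size confirms the expectation in~\cite[Section~1.3.1]{JLLS} that the range must appear in it.

\subsection{Techniques}

\paragraph{One sample for all scales.}
In~\cite{JLLS,LJ} the weights at one scale are computed from those at the previous scale, which leads to $K$ successive searches through the data. Our weight for a row at a given scale depends only on its own loss. We draw uniform samples of the rows, set aside every row that most samples span at all scales, double the sampling rate, and repeat. The rate at which a row is set aside is its score. To test a row we read it once and run a Grover search over the scales.

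Scores obtained from subsamples appear in~\cite{KP,CLMMPS}, and for M-estimators in~\cite{MMWY}. Sparsification by packings of spanning sets is due to Koutis and Xu~\cite{KX} and underlies~\cite{AdW}. Our bound on the surviving rows is the exchange argument of~\cite{GW,CLMMPS}. The multiscale rank is an analogue of the non-redundancy used by Brakensiek and Guruswami~\cite{BG}.

\paragraph{From spanning sets to covers.}
Our scores are not the generalized Lewis weights of~\cite{JLLS}, so we need a new sampling theorem. On a spanning set we split the residuals into a few large ones and a part of small Euclidean norm, as in work on the Tukey loss~\cite{CWW}. The perceptron argument~\cite{Nov} then places the whole residual vector near one of a few low-dimensional subspaces. This gives covering numbers that suffice for chaining in the style of~\cite{GR}.

\paragraph{Lower bounds.}
We perturb the loss $|t|$ by bumps at well-separated scales, and each bump carries one hidden bit. At each scale a Fourier argument on the hypercube, related to that of~\cite{LWW}, forces a sparsifier to keep half of the perturbed rows. As in~\cite{AdW}, we then hide these rows in search problems.

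\section{Preliminaries}

\paragraph{Notations.}
We assume $m\ge\max\{n,2\}$ and put
\[
T=\lceil\log_2m\rceil,\qquad J=100\,T,\qquad q_k=2^{k-T}\quad(0\le k\le T).
\]
The symbols $\tO$ and $\tOm$ hide powers of $\log(mK/\epsilon)$, and ``with high probability'' means with probability $1-O(1/m)$. The letter $C$ denotes a sufficiently large constant, and $\omega$ is the matrix multiplication exponent. We write $G\sim U(q)$ if $G$ contains each element of $U$ independently with probability $q$.

\paragraph{Quantum computational model.}
As in~\cite{AG,LJ}, an algorithm has a memory that it writes classically and reads in superposition (QRAM), and an arithmetic operation on real numbers costs $\tO(1)$. A \emph{row query} loads $a_i$ into a register of $O(r)$ words, at the cost of $O(r)$ entry queries. A \emph{loss query} maps $(i,t)$ to $f_i(t)$. Both can be made in superposition.

To locate the scale of a loss by evaluation we assume that each $f_i$ is identically zero or satisfies
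\begin{equation}\label{eq:norm}
|\log(f_i(1)/s_{\max})|\le(mK)^{O(1)} .
\end{equation}
The search for anchor points in~\cite{LJ} uses an assumption of the same kind.

\paragraph{Leverage scores.}
For $B\in\RR^{m\times n}$, $G\subseteq[m]$ and $i\in[m]$, let $\sigma_i(B\mid G)$ be the least $\sigma\ge0$ such that
\[
(Bx)_i^2\le\sigma\sum_{j\in G}(Bx)_j^2\qquad\text{for all }x,
\]
or $\infty$ if there is none. Let $b_i$ be the $i$-th row and $M=\sum_{j\in G}b_jb_j^\top$. Then $\sigma_i(B\mid G)=b_i^\top M^+b_i$ if $b_i$ lies in the range of $M$, and it is $\infty$ otherwise. It is nonincreasing in $G$. For $i\in G$ it is the usual leverage score, so $\sum_{i\in G}\sigma_i(B\mid G)\le n$.

\paragraph{Quantum subroutines.}
We use three known results.

\begin{fact}[Grover Search; see {\cite[Claim~2]{AdW}}]\label{fact:search}
Suppose a predicate on $[N]$ has an unknown number $M$ of solutions. With bounded error, one can decide whether $M>0$ using $\tO(\sqrt N)$ evaluations and other operations, and list all solutions using $\tO(\sqrt{N(M+1)})$.
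\end{fact}

\begin{fact}[{\cite[Claim~1]{AdW}}]\label{fact:string}
A quantum algorithm that runs in time $q$ and queries a uniformly random string can be simulated without the string in time $\tO(q)$, with the same output distribution. The simulation substitutes a $2q$-wise independent string and makes no further input queries.
\end{fact}

\begin{theorem}[{\cite[Theorem~3.1]{AG}}]\label{thm:AG}
Given row queries to $B\in\RR^{N\times n}$ with row sparsity $r$, a bounded-error quantum algorithm outputs a matrix $\widetilde B$ with $\tO(n)$ rows such that $\widetilde B^\top\widetilde B$ is within a factor $1.01$ of $B^\top B$ in the semidefinite order. It uses $\tO(\sqrt{Nn})$ row queries and time $\tO(r\sqrt{Nn}+n^\omega)$.
\end{theorem}

\section{Quantum Algorithm for Multiscale Spanning Scores}\label{sec:scores}

We first define our importance scores for an arbitrary list of matrices and show how to compute them. We then construct the list that represents a GLM.

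\subsection{Multiscale rank and spanning scores}

For a list $\cB=(B_1,\dots,B_D)$ of $m\times n$ matrices, put $\sigma_i(\cB\mid G)=\max_d\sigma_i(B_d\mid G)$.

\begin{definition}[Multiscale Rank]
A set $I\subseteq[m]$ is \emph{irredundant} if $\sigma_i(\cB\mid I)>1/2$ for every $i\in I$. The \emph{multiscale rank} $\nu(\cB)$ is the maximum of $n$ and the largest size of an irredundant set.
\end{definition}

The leverage scores of each matrix sum to at most $n$, so $\nu(\cB)\le2nD$.

\begin{definition}[Spanning Scores]\label{def:span}
Let $g,\Delta\ge1$. A vector $z\in\{q_0,\dots,q_T\}^m$ is \emph{$(g,\Delta)$-spanning} for $\cB$ if for each $k<T$ there is a random set $G\subseteq[m]$, taking at most $m+1$ values, such that:
\begin{enumerate}
\item $|G|\le g$ always;
\item $\sigma_i(\cB\mid G)\le\Delta^2$ always, for every $i$ with $z_i=q_k$;
\item $\Pr[j\in G]\le2Jq_k$ for every $j\in[m]$.
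\end{enumerate}
\end{definition}

These random sets are needed only in the analysis.

\subsection{Quantum algorithm for spanning scores}

A \emph{test} for $G$ is a deterministic predicate on $[m]$ that accepts $i$ if $\sigma_i(\cB\mid G)\le1$ and rejects $i$ if $\sigma_i(\cB\mid G)>4$. Algorithm~\ref{alg:span} stores $TJ$ tests. They determine the sets $U_k$, which are never written down. Until the proof of Theorem~\ref{thm:main} we assume quantum access to a uniformly random string.

\begin{algorithm}[ht]
\caption{$\mathsf{QSpan}(\cB)$}\label{alg:span}
\begin{algorithmic}[1]
\STATE $U_0\gets[m]$
\FOR{$k=0$ to $T-1$}
\STATE List independent samples $G_{k,1},\dots,G_{k,J}\sim U_k(q_k)$. \hfill(Fact~\ref{fact:search})
\STATE Build a test for each sample. \hfill(Proposition~\ref{prop:test})
\STATE Let $U_{k+1}$ be the set of $i\in U_k$ rejected by more than $J/2$ of these tests.
\ENDFOR
\STATE Define $z_i=\max\{q_k:i\in U_k\}$ and $g=4J(1+\max_{k,l}|G_{k,l}|)$.
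\STATE Return $g$ and query access to $z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum Spanning Scores]\label{thm:span}
Let $B_d=\diag(\mu_{1d},\dots,\mu_{md})A$ for $d\in[D]$, where $nD=O(m)$ and the numbers $\mu_{id}$ can be queried. Let $\nu=\nu(\cB)$. With probability $1-O(m^{-2})$, the following statements about $\mathsf{QSpan}(\cB)$ hold.
\begin{enumerate}
\item The vector $z$ is $(g,2)$-spanning for $\cB$, with $g=\tO(\nu)$ and $\|z\|_1\le64\nu(T+1)$.
\item The algorithm uses $\tO(\sqrt{m\nu})$ row queries, $\tO(\sqrt{Dm\nu})$ queries to $\mu$, and time $\tO(r\sqrt{Dm\nu}+Dn^\omega)$.
\item A query to $z$ uses two row queries, $\tO(\sqrt D)$ queries to $\mu$, and time $\tO(r\sqrt D)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:span}.

\subsection{Level weight construction}

For a level $\gamma>0$, we rescale each row so that $h_i=f_i^{1/p}$ reaches the value $\gamma$ when the rescaled residual is about $1$.

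\begin{proposition}[Level Weights]\label{prop:weights}
There is a constant $\kappa\ge2$ with the following property. For every proper loss $f=h^p$ we have $h(0)=0$, and for every $\gamma>0$ there is a weight $\lambda\ge0$ such that:
\begin{enumerate}
\item[(a)] $|h(t)-h(t')|\le\kappa\gamma$ whenever $\lambda|t-t'|\le1$;
\item[(b)] $\min\{1,\lambda|t|\}\le\kappa h(t)/\gamma$ for all $t$;
\item[(c)] for each $M\ge2$, the line can be partitioned into at most $M^\kappa$ intervals, on each of which $\min\{h,M\gamma\}$ varies by at most $\kappa\gamma$.
\end{enumerate}
Let $\Gamma$ be the set of integer powers of two in $[s_{\min}^{1/p}/m^2,\,s_{\max}^{1/p}]$. Under~\eqref{eq:norm}, for $\gamma\in\Gamma$ a deterministic procedure computes $\lambda$ with $\tO(1)$ loss queries and time.
\end{proposition}

Let $\lambda_i(\gamma)$ be this weight for $f_i$, and put
\[
A_\gamma=\diag(\lambda_1(\gamma),\dots,\lambda_m(\gamma))\,A,\qquad\cA=(A_\gamma)_{\gamma\in\Gamma}.
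\]
The \emph{multiscale rank of the instance} is $\nu=\nu(\cA)$. Since $|\Gamma|\le3K$, we have $\nu\le6Kn$. It is much smaller when the losses have a common structure.

\begin{definition}[Shapes]\label{def:shapes}
A proper family $\cF$ has \emph{$D$ shapes} if there are nonzero proper losses $\phi_1,\dots,\phi_D$ and numbers $\mu_{id}\ge0$ such that $f_i(t)=\Theta(\max_d\phi_d(\mu_{id}t))$, uniformly in $i$ and $t$. We then write $\cM=(\diag(\mu_{1d},\dots,\mu_{md})A)_{d\in[D]}$.
\end{definition}

\begin{proposition}\label{prop:shapes}
If $\cF$ has $D$ shapes, then $\sigma_i(\cA\mid G)=O(\sigma_i(\cM\mid G))$ for all $i$ and $G$. In particular $\nu=O(nD)$, whatever the range.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:weights}.

\section{Quantum Algorithm for Sparsifying Generalized Linear Models}

We now combine the scores with importance sampling. We then state the lower bounds and derive consequences for regression.

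\subsection{The sparsification algorithm}

\begin{algorithm}[ht]
\caption{$\mathsf{QSparsify}(A,\cF,\epsilon,s_{\min},s_{\max})$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $(g,z)\gets\mathsf{QSpan}(\cA)$ \hfill(Theorem~\ref{thm:span}, Proposition~\ref{prop:weights})
\STATE Let $\rho$ be the least power of two with $\rho\ge Cg^{p/2-1}\epsilon^{-2}\log^6(mK)$.
\STATE Let $\pi_i=\min\{1,\rho z_i\}$, and define independent bits $\xi_i$ of mean $\pi_i$ from the random string.
\STATE List $\{i:\xi_i=1\}$ and return these indices with weights $w_i=1/\pi_i$. \hfill(Fact~\ref{fact:search})
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum GLM Sparsification]\label{thm:main}
Let $\cF$ be a family of $(L,\theta,c)$-proper losses of order $p\ge2$ satisfying~\eqref{eq:norm}, and suppose $Kn\le m$. Let $\nu\le6Kn$ be the multiscale rank of the instance and $S=\nu^{p/2}/\epsilon^2$. There is a quantum algorithm, not given $\nu$, that with high probability outputs an $\epsilon$-sparsifier of $F$ over $[s_{\min},s_{\max}]$ of size $\tO(S)$, using
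\[
\tO(\sqrt{mS})\text{ row queries},\qquad\tO(\sqrt{KmS})\text{ loss queries},\qquad\text{time }\tO(r\sqrt{KmS}+Kn^\omega).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The condition $Kn\le m$ loses nothing in comparison with~\cite{LJ}: if it fails, the original sum already meets their size bound.

\subsection{Lower bounds}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\epsilon\le1/150$, $n\ge2\log_2(1/\epsilon)$, $s_{\min}=1$, $s_{\max}\ge m^{26}$ and $K\le m$. Let
\[
n/\epsilon^2\le S\le\min\{Kn/\epsilon^2,\ m/2\}.
\]
There is a class of instances with $(1,\frac14,1)$-proper losses of order $2$, $f_i(1)=1$, $r=O(\log(1/\epsilon))$ and $\nu=O(S)$, for which the following hold.
\begin{enumerate}
\item On some instance, every $\epsilon$-sparsifier has size $\tOm(S)$.
\item Suppose a quantum algorithm outputs, on every instance and with probability at least $2/3$, an $\epsilon$-sparsifier of size at most $m/\log^Cm$. Then its worst-case number of row queries is $\tOm(\sqrt{mS})$, and its worst-case number of loss queries is $\tOm(\sqrt{KmS})$. Each bound holds even if the other oracle is free.
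\end{enumerate}
\end{theorem}

The choice $S=Kn/\epsilon^2$ gives the lower bounds in Table~\ref{tab}. The choice $\epsilon=1/150$, with $S$ arbitrary, shows that the dependence on $\nu$ in Theorem~\ref{thm:main} is optimal for $p=2$. The proof is in Appendix~\ref{app:lower}.

\subsection{Applications}

If the shapes are known, the search over scales is unnecessary.

\begin{corollary}[Known Shapes]\label{cor:shapes}
Suppose $\cF$ is proper of order $p$ and has $O(1)$ shapes, and the numbers $\mu_{id}$ can be queried. For any range, an $\epsilon$-sparsifier of size $\tO(n^{p/2}/\epsilon^2)$ can be found with high probability in quantum time $\tO(r\sqrt m\,n^{p/4}/\epsilon+n^\omega)$, with no loss queries. The range enters only through powers of $\log K$.
\end{corollary}

\begin{corollary}[Quantum $\ell_p$ Regression for $p>2$]\label{cor:lp}
Fix $p>2$. Given query access to $A$ and $b\in\RR^m$, one can find with high probability, in quantum time $\tO(r\sqrt m\,n^{p/4}/\epsilon+n^\omega)$, a vector $w\ge0$ with $\tO(n^{p/2}/\epsilon^2)$ nonzero entries such that
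\[
\sum_iw_i|\langle a_i,x\rangle-b_i|^p=(1\pm\epsilon)\|Ax-b\|_p^p\qquad\text{for all }x .
\]
A $(1+O(\epsilon))$-approximate minimizer of $\|Ax-b\|_p^p$ follows in additional time $\poly(n,1/\epsilon,\log m)$.
\end{corollary}

Appendix~\ref{app:apps} proves both corollaries. It also extends Theorem~\ref{thm:main} to monotone losses without a lower growth bound, when their level weights can be queried.

\appendix

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}

\subsection{Quantum subroutines}

We repeat each search $O(\log m)$ times, so that it fails with probability at most $m^{-C}$. When a search is called in superposition, we copy its answer and uncompute. This implements the exact predicate up to error $O(m^{-C/2})$ in norm. There are $\poly(m)$ calls in all, so for large $C$ we may treat all searches as exact, at a cost of $m^{-3}$ in probability.

The following construction uses the sketching method of~\cite{SS,AG}.

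\begin{proposition}[Tests]\label{prop:test}
In the setting of Theorem~\ref{thm:span}, let $G$ be an explicit set of size $\tO(\nu)$. With probability $1-m^{-4}$, a test for $G$ can be built with $|G|$ row queries, $\tO(D\sqrt{\nu n})$ queries to $\mu$, and time $\tO(r\nu+D(r\sqrt{\nu n}+n^\omega))$. Given $i$ and $a_i$, the test can be evaluated with no row queries, $\tO(\sqrt D)$ queries to $\mu$, and time $\tO(r\sqrt D)$.
\end{proposition}

\begin{proof}
Copy the rows $a_j$, $j\in G$, to QRAM. Fix $d$, and let $b_i=\mu_{id}a_i$ and $M=\sum_{j\in G}b_jb_j^\top$. If $|G|\le n$, let $\widetilde B$ have the rows $b_j$, $j\in G$. Otherwise apply Theorem~\ref{thm:AG} to these rows $O(\log m)$ times. Keep an output $\widetilde B$ whose Gram matrix is within a factor $1.1$ of those of a majority of the outputs. Each comparison consists of two semidefiniteness checks and takes time $\tO(n^\omega)$. Except with probability $m^{-C}$, the matrix $\widetilde M=\widetilde B^\top\widetilde B$ is within a factor $\sqrt2$ of $M$. In particular it has the same range.

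In time $\tO(n^\omega)$ compute and store
\[
X_d=\Pi\widetilde B\widetilde M^+,\qquad Y_d=\Pi'(I-\widetilde M^+\widetilde M),
\]
where $\Pi,\Pi'$ are Johnson--Lindenstrauss matrices with $O(\log m)$ rows. Except with probability $m^{-C}$, they preserve within a factor $\sqrt2$ the squared norms of $\widetilde B\widetilde M^+b_i$ and $(I-\widetilde M^+\widetilde M)b_i$ for all $i\in[m]$. Then $Y_db_i=0$ exactly when $b_i$ is in the range of $M$. In that case $\|X_db_i\|_2^2$ is within a factor $2$ of $\sigma_i(B_d\mid G)$.

The test accepts $i$ if, for every $d$, we have $\mu_{id}Y_da_i=0$ and $\|\mu_{id}X_da_i\|_2^2\le2$. It has the two required properties. Checking one $d$ takes time $\tO(r)$ and $O(1)$ queries to $\mu$. We look for a violating $d$ by Grover search.
\end{proof}

\subsection{Analysis of the algorithm}

\begin{lemma}\label{lem:unif}
For $U\subseteq[m]$ and $G\sim U(q)$, the expected number of $i\in U$ with $\sigma_i(\cB\mid G)>1$ is at most $\nu/q$.
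\end{lemma}

\begin{proof}
Suppose $\sigma_i(\cB\mid G)>1$. Then some $y=B_dx$ has $y_i^2>\sum_{j\in G}y_j^2$, so $\sigma_i(\cB\mid G\cup\{i\})>1/2$. The latter event is independent of whether $i\in G$. Its probability is therefore $\Pr[i\in I]/q$, where $I=\{i\in G:\sigma_i(\cB\mid G)>1/2\}$. By monotonicity of $\sigma_i$ the set $I$ is irredundant, so $|I|\le\nu$. Sum over $i\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Fix a round $k$ and condition on $U_k$. Call a sample $G_{k,l}$ \emph{bad} if more than $8\nu/q_k$ indices $i\in U_k$ have $\sigma_i(\cB\mid G_{k,l})>1$. By Lemma~\ref{lem:unif}, a sample is bad with probability at most $1/8$. Each of the following events has probability $1-O(m^{-3})$.
\begin{enumerate}
\item[(E1)] At most $J/4$ of the samples are bad.
\item[(E2)] If $i\in U_k$ has $\sigma_i(\cB\mid G_{k,l})\le4$ for at least $J/2$ values of $l$, then $\Pr_{G\sim U_k(q_k)}[\sigma_i(\cB\mid G)\le4]\ge1/4$.
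\item[(E3)] $q_k|U_k|\le1+\max_l|G_{k,l}|=O(q_k|U_k|+\log m)$.
\end{enumerate}
For (E1) and (E2) use Hoeffding's inequality, with a union bound over $i$ in (E2). The first inequality in (E3) holds because a binomial variable is at least the integer part of its mean with probability at least $1/2$. The second is a Chernoff bound. Assume that these events hold in all rounds and that all tests are built correctly.

\emph{Sizes.} An index in $U_{k+1}$ is rejected by the tests of more than $J/4$ samples that are not bad. Each of those tests rejects at most $8\nu/q_k$ indices of $U_k$. Hence $|U_{k+1}|\le32\nu/q_k$. Since also $q_0|U_0|\le1$, we get $q_k|U_k|\le64\nu$ for all $k\le T$. This gives $\|z\|_1\le64\nu(T+1)$. By (E3), all samples have size $\tO(\nu)$, and $g=\tO(\nu)$.

\emph{Spanning property.} Fix $k<T$, and let $G$ be the union of $J$ fresh independent samples from $U_k(q_k)$. If $z_i=q_k$, then at least $J/2$ tests of round $k$ accept $i$. By (E2) and monotonicity, $\Pr[\sigma_i(\cB\mid G)>4]\le(3/4)^J\le1/(4m)$. By (E3) we have $\mathbb E|G|\le g/4$, so $\Pr[|G|>g]\le1/4$.

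Thus conditions 1 and 2 of Definition~\ref{def:span} hold together with probability at least $1/2$. Conditioned on this event, $\Pr[j\in G]\le2Jq_k$ for every $j$. The vector of these probabilities is a convex combination of indicator vectors of sets satisfying conditions 1 and 2. By Carath\'eodory's theorem, $m+1$ such sets suffice.

\emph{Cost.} To compute $z_i$, or to decide whether $i\in U_k$, load $a_i$, evaluate the at most $TJ$ stored tests, and uncompute. With Proposition~\ref{prop:test} this proves part 3. Membership in $G_{k,l}$ is membership in $U_k$ together with a condition on $T-k$ fresh bits of the random string. So listing a sample takes $\tO(\sqrt{m\nu})$ such evaluations. Building the tests also fits within the bounds of part 2, because $\nu\le\sqrt{m\nu}$ and $D\sqrt{\nu n}=O(\sqrt{Dm\nu})$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:weights} and~\ref{prop:shapes}}\label{app:weights}

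\begin{proof}[Proof of Proposition~\ref{prop:weights}]
We start with a growth bound, as in~\cite[Lemma~1.4]{JLLS}. The second condition of Definition~\ref{def:proper} at $t=0$ gives $h(0)=0$. The first then gives $h(-t)\le Lh(t)$, and $h(jt)\le jLh(t)$ for positive integers $j$. Hence $h(t)\le(L/c)h(t')$ whenever $|t|\le|t'|$. For $|t|>|t'|>0$, compare $t$ with $\lceil|t/t'|\rceil t'$. With $\kappa_0=2L^2/c$ we obtain
\begin{equation}\label{eq:growth}
h(t)\le\kappa_0\max\{1,|t/t'|\}\,h(t')\qquad(t'\ne0).
\end{equation}

If $h(1)=0$, then $h\equiv0$ and we take $\lambda=0$. Otherwise
\[
h(2^j)\ge c\,2^{j\theta}h(1)\quad\text{and}\quad h(2^{-j})\le2^{-j\theta}h(1)/c\qquad(j\ge0),
\]
so $h(2^{-j})\le\gamma<h(2^j)$ for large $j$. Under~\eqref{eq:norm} and for $\gamma\in\Gamma$, it suffices to take $j=(mK)^{O(1)}$. Bisect the interval of exponents, keeping a value at most $\gamma$ at the left end and a value above $\gamma$ at the right end. After $O(\log j)$ steps we find $\tau>0$ with
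\begin{equation}\label{eq:tau}
h(\tau)\le\gamma<h(2\tau).
\end{equation}
Put $\lambda=1/\tau$.

For (a), if $|t-t'|\le\tau$, then $|h(t)-h(t')|\le Lh(t-t')\le L\kappa_0\gamma$. For (b), if $t\neq0$, then $\gamma<h(2\tau)\le2\kappa_0\max\{1,\tau/|t|\}h(t)$.

For (c), if $|t|\ge2\tau(LM/c)^{1/\theta}$, then $h(t)\ge(c/L)(|t|/2\tau)^\theta\gamma\ge M\gamma$. So $\min\{h,M\gamma\}$ is constant on these two rays. Cut the rest of the line into intervals of length at most $\tau$ and apply (a). The number of intervals is at most $4(LM/c)^{1/\theta}+3$, which is at most $M^\kappa$ for a large constant $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shapes}]
Fix $\gamma$. Let $\ell_d>0$ be the level weight of $\phi_d$, and write $\lambda_i=\lambda_i(\gamma)$. By~\eqref{eq:tau} and the second condition of Definition~\ref{def:proper}, for $t\ge0$,
\[
\phi_d(t)=O(\gamma^p)\ \Longrightarrow\ \ell_dt=O(1),\qquad
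\phi_d(t)=\Omega(\gamma^p)\ \Longrightarrow\ \ell_dt=\Omega(1).
\]
If $f_i\not\equiv0$, then $f_i(1/\lambda_i)\le\gamma^p<f_i(2/\lambda_i)$. The first implication therefore applies to $t=\mu_{id}/\lambda_i$ for every $d$, and the second to $t=2\mu_{id}/\lambda_i$ for some $d$. Hence
\[
\lambda_i=\Theta\bigl(\max_d\ell_d\mu_{id}\bigr).
\]
If $f_i\equiv0$, both sides vanish.

Let $d$ attain this maximum for $i$, and suppose $\sigma=\sigma_i(\cM\mid G)$ is finite. For every $y=Ax$,
\[
\lambda_i^2y_i^2\le O(1)\,\ell_d^2\mu_{id}^2y_i^2\le O(\sigma)\sum_{j\in G}\ell_d^2\mu_{jd}^2y_j^2\le O(\sigma)\sum_{j\in G}\lambda_j^2y_j^2 .
\]
This proves the first claim. If $I$ is irredundant for $\cA$, then $|I|/2\le O(1)\sum_{i\in I}\sigma_i(\cM\mid I)=O(nD)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The correctness of Algorithm~\ref{alg:main} rests on the following classical statement.

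\begin{theorem}[Sampling by Spanning Scores]\label{thm:sample}
Let $z$ be $(g,\Delta)$-spanning for $\cA$ with $\Delta=O(1)$, and let $\rho\ge Cg^{p/2-1}\epsilon^{-2}\log^6(mK)$. Let $\xi_i$ be independent bits of mean $\pi_i=\min\{1,\rho z_i\}$. With probability at least $1-T/m^2$, the weights $w_i=\xi_i/\pi_i$ form an $\epsilon$-sparsifier over $[s_{\min},s_{\max}]$.
\end{theorem}

\subsection{Two lemmas}

\begin{lemma}[Sparse Approximation]\label{lem:sparse}
Let $\Delta\ge1$, and suppose $\sigma_i(B\mid G)\le\Delta^2$ for all $i\in R$. There is a dictionary of at most $2m$ vectors in $\RR^R$ with the following property. For every $y=Bx$, some $y'$ in the span of at most $\Delta^2\sum_{j\in G}\min\{1,y_j^2\}$ dictionary vectors satisfies $\|y_R-y'\|_\infty\le1$.
\end{lemma}

\begin{proof}
For $i\in R$, the map $y_G\mapsto y_i$ is a well-defined linear functional of norm at most $\Delta$. So $y_i=\langle\alpha_i,y_G\rangle$ for some $\alpha_i\in\RR^G$ with $\|\alpha_i\|_2\le\Delta$. Let $\Phi$ be the matrix with rows $\alpha_i$. The dictionary consists of the columns of $\Phi$ and the vectors $\Phi\alpha_i$.

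Write $y_G=u'+u$, where $u'$ holds the entries of absolute value above $1$. While some $i$ has $|\langle\alpha_i,u\rangle|>1$, replace $u$ by its projection onto $\alpha_i^\perp$. Each step subtracts a multiple of $\alpha_i$ and lowers $\|u\|_2^2$ by more than $1/\Delta^2$. So there are at most $\Delta^2\sum_{j\in G:|y_j|\le1}y_j^2$ steps, and at the end $\|\Phi u\|_\infty\le1$.

For this final $u$, take $y'=y_R-\Phi u$. It is a combination of one column of $\Phi$ for each nonzero entry of $u'$ and one vector $\Phi\alpha_i$ for each step.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $R\subseteq[m]$, and let $V\subseteq[0,\Lambda]^R$ satisfy $\|v\|_p\le1$ for all $v\in V$. Let $H\ge\ln m$. Suppose that for $1\le\ell\le T$ the set $V$ is covered by at most $\exp(H4^\ell)$ balls of $\ell_\infty$-radius $\Lambda2^{-\ell}$. Let $0<\eta\le1$, and let $\xi_i$ be independent bits of mean $\pi\ge CT^2H\Lambda^p/\eta^2$. Then with probability at least $1-m^{-2}$,
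\[
Z:=\sup_{v\in V}\Bigl|\sum_{i\in R}(\xi_i/\pi-1)v_i^p\Bigr|\le\eta .
\]
\end{lemma}

\begin{proof}
Let $q=\lceil2\ln m\rceil$, and let $\chi_i$ be independent uniform signs. Symmetrization gives
\[
\|Z\|_{L_q}\le\frac2\pi\Bigl\|\sup_{v\in V}\Bigl|\sum_i\chi_i\xi_iv_i^p\Bigr|\Bigr\|_{L_q}.
\]
Condition on $I=\{i:\xi_i=1\}$, and put $Q=\sup_{v}\sum_{i\in I}v_i^p$. Then $Q\le\pi(1+Z)$.

For $v\in V$ and $\ell\ge1$, take the center of a covering ball that contains $v$, subtract $\Lambda2^{-\ell}$ from each coordinate, and let $v^{(\ell)}$ be the positive part. Put $v^{(0)}=0$. Then $0\le v^{(\ell)}\le v$ and $\|v-v^{(\ell)}\|_\infty\le2\Lambda2^{-\ell}$. Since $v_i^{p-1}\le\Lambda^{p/2-1}v_i^{p/2}$, the mean value theorem gives
\[
\bigl|(v^{(\ell)}_i)^p-(v_i^{(\ell-1)})^p\bigr|\le4p\,2^{-\ell}\Lambda^{p/2}v_i^{p/2}.
\]
So the vector of these increments, restricted to $I$, has Euclidean norm at most $4p\,2^{-\ell}\sqrt{\Lambda^pQ}$. It takes at most $\exp(2H4^\ell)$ values as $v$ varies.

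The largest absolute value of $N$ Rademacher sums with coefficient norms at most $a$ has $L_q$ norm $O(a\sqrt{\ln N+q})$. Each $\ell$ therefore contributes $O(\sqrt{H\Lambda^pQ})$. By Cauchy--Schwarz the remainder satisfies
\[
\sum_{i\in I}\bigl(v_i^p-(v_i^{(T)})^p\bigr)\le2p\,2^{-T}\sqrt{m\Lambda^pQ}\le2p\sqrt{\Lambda^pQ}.
\]
Summing over $\ell$ and removing the conditioning, we get
\[
\|Z\|_{L_q}\le\delta\,\|\sqrt{1+Z}\|_{L_q}\le\delta(1+\|Z\|_{L_q}),\qquad\delta=O\bigl(T\sqrt{H\Lambda^p/\pi}\bigr)\le\eta/6 .
\]
As $Z$ is bounded, $\|Z\|_{L_q}\le\eta/3$. Markov's inequality gives $\Pr[Z>\eta]\le3^{-q}\le m^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

Enlarge $\Delta$ and $\kappa$ to powers of two. Rows with $\pi_i=1$ contribute no error. Fix $k<T$ with $\pi:=\rho q_k<1$, and let $R=\{i:z_i=q_k\}$. Let $\beta$ be the least integer power of two with
\[
\beta^p\ge2Jq_k\,g^{p/2-1},
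\]
and put $\Lambda=4\Delta\kappa^2\beta$. Since $\rho q_k<1$ and $C$ is large, $\beta\le1/(4\Delta\kappa)$. Also $\beta\ge\beta^p\ge2q_0\ge1/m$.

\textbf{Step 1: Normalization.}
Let $x$ satisfy $s_{\min}\le F(x)\le s_{\max}$, and put $y=Ax$. Let $\zeta$ be the least integer power of two with $\zeta^p\ge F(x)$. It takes at most $K+2$ values. Put $v_i=h_i(y_i)/\zeta$ for $i\in[m]$, so that $\|v\|_p\le1$. Let $V$ be the set of the restrictions $v_R$ over all such $x$.

By condition 3 of Definition~\ref{def:span}, one of its at most $m+1$ sets $G$ satisfies $\sum_{j\in G}v_j^p\le2Jq_k$. For this $G$, H\"older's inequality gives
\begin{equation}\label{eq:beta}
\sum_{j\in G}v_j^2\le g^{1-2/p}(2Jq_k)^{2/p}\le\beta^2 .
\end{equation}

\textbf{Step 2: Approximation at each level.}
For $0\le\ell\le T$ let $\gamma_\ell=2\Delta\kappa\beta\zeta2^{-\ell}$. The bounds on $\beta$ show that $\gamma_\ell\in\Gamma$. Write $\lambda_i=\lambda_i(\gamma_\ell)$. By Proposition~\ref{prop:weights}(b) and~\eqref{eq:beta},
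\[
\Delta^2\sum_{j\in G}\min\{1,\lambda_j^2y_j^2\}\le\frac{\Delta^2\kappa^2\beta^2\zeta^2}{\gamma_\ell^2}=4^{\ell-1}.
\]
Apply Lemma~\ref{lem:sparse} to $A_{\gamma_\ell}x$. Divide the $i$-th coordinate of the approximating vector by $\lambda_i$, or set it to zero if $\lambda_i=0$. We obtain $y'\in\RR^R$ with $\lambda_i|y_i-y_i'|\le1$ for all $i\in R$. Proposition~\ref{prop:weights}(a) gives
\begin{equation}\label{eq:approx}
|h_i(y_i)-h_i(y_i')|\le\kappa\gamma_\ell\qquad(i\in R).
\end{equation}

For $\ell=0$ no dictionary vector is used, so $y'=0$. Hence $h_i(y_i)\le\kappa\gamma_0$ for all $i\in R$, and $V\subseteq[0,\Lambda]^R$.

\textbf{Step 3: Counting.}
Let $\ell\ge1$, $d=4^{\ell-1}$ and $M=\kappa2^\ell$. Since $M\gamma_\ell=\kappa\gamma_0\ge h_i(y_i)$, the bound~\eqref{eq:approx} remains true with $\min\{h_i(y_i'),M\gamma_\ell\}$ in place of $h_i(y_i')$. Take the partition of Proposition~\ref{prop:weights}(c) for each $h_i$. The number $\zeta$ and the list of intervals containing the numbers $y_i'$ determine $v_R$ up to $2\kappa\gamma_\ell/\zeta=\Lambda2^{-\ell}$ in each coordinate.

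We count these lists. Given $\zeta$ and $G$, the vector $y'$ lies in one of at most $(2m+1)^d$ subspaces of dimension at most $d$. On each subspace, the list is determined by the signs of at most $N=mM^\kappa$ affine functions. On a space of dimension at most $d$, any $N$ affine functions realize at most $\sum_{j\le d}2^j\binom Nj\le(2N+1)^d$ sign vectors. So $V$ is covered by at most
\[
(K+2)(m+1)(2m+1)^d(2mM^\kappa+1)^d\le\exp(H4^\ell)
\]
balls of radius $\Lambda2^{-\ell}$, where $H=\Theta(\log(mK))$.

\textbf{Step 4: Concentration.}
Let $\eta=\epsilon/(2^pT)$. We have $\Lambda^p=O(Tq_kg^{p/2-1})$. By the choice of $\rho$, the probability $\pi=\rho q_k$ satisfies the hypothesis of Lemma~\ref{lem:chain}. So with probability at least $1-m^{-2}$, for every $x$ in the range, the rows of $R$ contribute at most $\eta\zeta^p\le\epsilon F(x)/T$ to $|F_w(x)-F(x)|$. Summing over the at most $T$ values of $k$ completes the proof.\qed

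\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First assume access to the random string. Apply Theorem~\ref{thm:span} to $\cA$, with $D=|\Gamma|\le3K$. Each query to a level weight costs $\tO(1)$ loss queries and time. By Theorem~\ref{thm:sample}, Algorithm~\ref{alg:main} returns an $\epsilon$-sparsifier. By a Chernoff bound its size is
\[
O(\rho\|z\|_1+\log m)=\tO(\nu^{p/2}/\epsilon^2)=\tO(S).
\]
Listing the sampled indices and computing their weights takes $\tO(\sqrt{mS})$ queries to $z$. Each costs two row queries, $\tO(\sqrt K)$ loss queries and time $\tO(r\sqrt K)$. Since $\nu\le S$, the cost of $\mathsf{QSpan}$ is also within the stated bounds. All of this holds with probability $1-O(T/m^2)$.

It remains to remove the random string without knowing the running time. Run the algorithm with time limits $1,2,4,\dots$, apply Fact~\ref{fact:string} to each run, and return the output of the first run that finishes. The output and query counts of each run are distributed as those of a truncated run with a truly random string. The time bound above is polynomial in $m$, so it is exceeded by the limit within $O(\log m)$ runs. A union bound over these runs gives failure probability $O(1/m)$, and the costs grow by a polylogarithmic factor.
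\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The instances}

Let $k$ be the largest integer with
\begin{equation}\label{eq:k}
128(k+4)^2\,2^k\epsilon^2\le1 .
\end{equation}
Then $2\le k\le n$ and $2^k=\tOm(\epsilon^{-2})$. Choose $\lfloor n/k\rfloor$ disjoint blocks of $k$ coordinates. A \emph{type} is a $0/1$ vector that is supported in one block and has at least two ones. The number $P$ of types satisfies $\tOm(n/\epsilon^2)\le P\le n/\epsilon^2$.

For integers $j\ge0$ let $\varphi(j)=j+(1-(-1)^j)/8$. Define $\psi:\RR\to\RR_+$ by
\[
\psi(\ln j)=\ln(m^3\varphi(j)/j)\qquad(j=1,\dots,k).
\]
Between these points interpolate linearly. Outside them let $\psi$ fall with slope of absolute value $1/2$ until it reaches zero. The values at $\ln j$ and $\ln(j+1)$ differ by at most $1/(4j)$, and these points are at least $1/(2j)$ apart. So $\psi$ is $\frac12$-Lipschitz. It vanishes outside $[-8\ln m,\,9\ln m]$.

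Let $E=\lfloor(\log_ms_{\max}-6)/20\rfloor$. Then $1\le E\le K$ and $E=\Omega(K/\log m)$. For $X\in\{0,1\}^{m\times E}$ define $f_i(0)=0$ and
\[
f_i(t)=|t|\exp\Bigl(\sum_{d=1}^EX_{id}\,\psi\bigl(\ln(|t|/m^{20d})\bigr)\Bigr)\qquad(t\ne0).
\]
The $E$ bumps have disjoint supports. So $f_i(t)$ depends on at most one bit of $X$, whose position is determined by $i$ and $t$. Also $f_i(t)=|t|$ for $|t|\le m$.

As a function of $\ln t$, the logarithm of $h_i=\sqrt{f_i}$ has slope in $[\frac14,\frac34]$. Thus $h_i(\lambda t)\ge\lambda^{1/4}h_i(t)$ for $\lambda\ge1$. Moreover $h_i$ is even, and on $(0,\infty)$ it increases while $h_i(t)/t$ decreases. It is therefore subadditive, and $|h_i(t)-h_i(t')|\le h_i(t-t')$. Hence the losses are $(1,\frac14,1)$-proper.

Call a pair $(i,d)$ \emph{special} if $a_i\ne0$ and $X_{id}=1$.

\begin{lemma}\label{lem:keep}
Suppose that every nonzero row is a type, and that for each type $u$ and each $d$ at most one special pair $(i,d)$ has $a_i=u$. Then every $\epsilon$-sparsifier $w$ over $[1,s_{\max}]$ has $w_i>0$ for at least half of the special pairs $(i,d)$.
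\end{lemma}

\begin{proof}
Fix a block, and identify the $0/1$ vectors supported in it with $\{0,1\}^k$. We use the points $x=m^{20d}v$ with $0\le d\le E$ and $v\in\{0,1\}^k$. At each of them, either $F(x)=F_w(x)=0$ or $1\le F(x)\le m^{20E+6}\le s_{\max}$. So $|F_w(x)-F(x)|\le\epsilon F(x)$. Taking $d=0$ gives
\begin{equation}\label{eq:total}
\sum_iw_i\langle a_i,v\rangle\le2km\qquad\text{for all }v\in\{0,1\}^k.
\end{equation}

Now fix $d\ge1$. Let $U$ be the set of types $u$ in the block for which there is a special pair $(i(u),d)$ with $a_{i(u)}=u$. Assume $U\neq\emptyset$. At $x=m^{20d}v$ we have
\[
\frac{F(x)}{m^{20d+3}}=\sum_{u\in U}\varphi(\langle u,v\rangle)+\delta,\qquad
\frac{F_w(x)}{m^{20d+3}}=\sum_{u\in U}w_{i(u)}\varphi(\langle u,v\rangle)+\delta' .
\]
The terms $\delta,\delta'$ come from the other nonzero rows, whose losses equal $|t|$ at these arguments. We have $km/m^3\le1/m\le\epsilon$. With~\eqref{eq:total} this gives $0\le\delta\le\epsilon$ and $0\le\delta'\le2\epsilon$. Hence the function
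\[
\Psi(v)=\sum_{u\in U}(w_{i(u)}-1)\,\varphi(\langle u,v\rangle)
\]
satisfies $|\Psi(v)|\le\epsilon((k+1)|U|+\epsilon)+2\epsilon\le(k+4)\epsilon|U|$.

The function $v\mapsto\varphi(\langle u,v\rangle)$ is an affine function minus $(-1)^{\langle u,v\rangle}/8$. Affine functions have no Fourier coefficient at a vector with two or more ones. So the Fourier coefficient of $\Psi$ at $u\in U$ is $-(w_{i(u)}-1)/8$. By Parseval's identity and~\eqref{eq:k},
\[
\sum_{u\in U}(w_{i(u)}-1)^2\le64(k+4)^2\epsilon^2|U|^2\le|U|/2 .
\]
Thus at most half of the weights $w_{i(u)}$ vanish. Sum over the blocks and over $d$.
\end{proof}

\subsection{Reduction from search}

\begin{lemma}\label{lem:search}
Let $B\ge2$ and $NB\le m^2$. Consider $N\times B$ arrays of bits with exactly one $1$, called a mark, in each of the $N$ lines. Suppose an algorithm makes $Q$ quantum queries and, with probability at least $2/3$, outputs at most $4NB/\log^Cm$ positions that include at least $N/2$ marks. Then $Q=\Omega(N\sqrt B/\log m)$.
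\end{lemma}

\begin{proof}
We first recall why finding all marks needs $\Omega(N\sqrt B)$ queries. The adversary bound~\cite{Amb} concerns a relation between the $0$-inputs and the $1$-inputs of a function, in which every input has at least $a$ partners. Let $l_{x,j}$ be the number of partners of $x$ that differ from $x$ at position $j$. If $l_{x,j}l_{y,j}\le l$ whenever partners $x,y$ differ at $j$, then $\Omega(a/\sqrt l)$ queries are needed. Take as the function the parity of the sum of the marked columns. Relate two arrays if one arises from the other by moving one mark to a column of the other parity. We may take $a=N\lfloor B/2\rfloor$ and $l=B$.

Now apply an independent random cyclic shift to each line, permute the lines at random, and run the algorithm. Discard its output if it is too large. The input it sees is uniform and independent of the permutation. So the mark of any fixed original line is returned with probability at least $1/3$. After $O(\log m)$ repetitions, with probability at least $0.9$ we have $O(NB/\log^{C-1}m)$ positions that include all marks. By Fact~\ref{fact:search}, we find the marks among them with $\tO(N\sqrt{B/\log^{C-1}m})$ further queries. For large $C$ this is less than half of the adversary bound. Hence $Q\log m=\Omega(N\sqrt B)$.
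\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\min\{E,\lfloor S/P\rfloor\}$ and $N=PD$. Since $P\le S$ and $PE=\tOm(Kn/\epsilon^2)$, we have $\tOm(S)\le N\le S\le m/2$. The class consists of two families, both satisfying the hypothesis of Lemma~\ref{lem:keep}. Rows and bits that we do not mention are zero.

\emph{Hidden rows.} For each type $u$ and each $d\le D$, reserve $B=\lfloor m/N\rfloor$ indices $i$ and set $X_{id}=1$ for them. One hidden index among them has $a_i=u$. The $N$ special pairs have distinct rows, so every sparsifier has size at least $N/2$. This proves part 1.

In this family the losses are fixed, and a row query costs $O(1)$ queries to the array of hidden indices. We have $NB\ge m/2$. Lemma~\ref{lem:search}, applied to the support of the output, gives $\tOm(N\sqrt B)=\tOm(\sqrt{mS})$ row queries.

\emph{Hidden bumps.} Let each type occur as $\lfloor m/P\rfloor$ rows. Choose $D$ disjoint groups of $\lfloor E/D\rfloor$ elements of $[E]$. For each type and each group, set $X_{id}=1$ for one hidden pair $(i,d)$, with $a_i$ of that type and $d$ in that group. This is an array with $N$ lines of length $B=\lfloor m/P\rfloor\lfloor E/D\rfloor$, and $mE/4\le NB\le m^2$.

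In this family the matrix is fixed, and a loss query costs $O(1)$ queries to the array. There are at most $mE/\log^Cm$ pairs $(i,d)$ with $w_i>0$, and they include half of the marks. Lemma~\ref{lem:search} gives $\tOm(N\sqrt B)=\tOm(\sqrt{NmE})=\tOm(\sqrt{KmS})$ loss queries.

In both families, all but at most $N$ of the nonzero rows have the loss $|t|$. Those rows have equal level weights, so an irredundant set contains at most $2n$ of them. Hence $\nu\le N+2n=O(S)$.
\end{proof}

\section{Applications}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:shapes}]
Run Algorithm~\ref{alg:main} with $\mathsf{QSpan}(\cM)$ in its first line. Here $D=O(1)$ and $\nu(\cM)=O(n)$. By Proposition~\ref{prop:shapes}, a $(g,2)$-spanning vector for $\cM$ is $(g,O(1))$-spanning for $\cA$. Theorem~\ref{thm:sample}, which uses neither~\eqref{eq:norm} nor $Kn\le m$, gives correctness. The costs follow as in the proof of Theorem~\ref{thm:main}, with $D=O(1)$.
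\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The loss $|t|^p$ is $(1,1,1)$-proper of order $p$, and the family has one shape with $\mu_{i1}=1$. Apply Corollary~\ref{cor:shapes} to the matrix $[A\ \ b]$ and the range $[1,2]$. Both $F$ and $F_w$ are homogeneous of degree $p$, and $F_w$ vanishes wherever $F$ does. So the approximation holds everywhere, in particular at the points $(x,-1)$. A classical polynomial-time algorithm for $\ell_p$ regression, run on the sampled rows, gives the last claim.
\end{proof}

\paragraph{Losses without a lower growth bound.}
The proof of Theorem~\ref{thm:main} uses properness only through Proposition~\ref{prop:weights}. Replace the second condition of Definition~\ref{def:proper} by the requirement that $h$ is continuous, vanishes at $0$, and is nondecreasing in $|t|$ on each half-line. Then~\eqref{eq:growth} holds with $c=1$. If $h\le\gamma$ on $(0,\infty)$, take $\lambda=0$. Otherwise some $\tau$ satisfies~\eqref{eq:tau}, and we take $\lambda=1/\tau$. In both cases (a) and (b) hold. For (c), cut the line at $0$ and wherever $h$ first reaches a multiple of $\gamma$ up to $M\gamma$.

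So Theorem~\ref{thm:main} also holds for these losses if the level weights can be queried in time $\tO(1)$. This covers the truncated quadratic losses $u_i\min\{1,v_it^2\}$ and the Cauchy losses $u_i\ln(1+v_it^2)$ with given coefficients $u_i,v_i\ge0$, whose level weights have closed forms.

\end{document}
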